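# Upper and Lower Functions for Histogram Density Estimators at Rational and Irrational Points

Claude

*Autonomous unpublished manuscript*

**Summary.** We prove an integral test for bounded triangular arrays satisfying an entropy condition, and use it to refine the pointwise law of the iterated logarithm for density estimators. The smoothing parameter is assumed to grow regularly and not too fast, and the density to be bounded, and bounded away from zero near the point. The usual kernel, trigonometric and Legendre estimators then obey Kolmogorov's test. The histogram with cells of side $1/m$, $m$ an integer, obeys a test which depends on the arithmetic of the point. On the line the coefficient of $\log\log\log n$ is 3 at every rational point and 5 at every irrational point. In $d$ dimensions the possible coefficients form the set $\{3\}\cup[5,2d+3]$.

## 1. Introduction and Summary

Let $X_1,X_2,\ldots$ be independent observations with density $f$, and let

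$$\hat f_n(x)=n^{-1}\sum_{i=1}^nK_n(X_i)$$

estimate $f$ at a fixed point $x$. Put $Z_n=[\hat f_n(x)-E\hat f_n(x)]/[\operatorname{var}\hat f_n(x)]^{1/2}$, and write $L_jn$ for the $j$-fold iterated logarithm. Hall [10] obtained the law $\limsup\pm Z_n/(2L_2n)^{1/2}=1$ for kernel, trigonometric series and Legendre estimators. His list of estimators of this form also includes the histogram. However, his argument needs the correlation of $K_n(X_1)$ and $K_{n'}(X_1)$ to approach one as $n'/n\to1$, and the histogram lacks this property. When the number of cells per unit length rises from $m$ to $m+1$, the relative position of $x$ in its cell jumps from the fractional part $\{mx\}$ to $\{(m+1)x\}$. We ask whether these jumps affect the almost sure behaviour of the estimator.

Deheuvels and Mason [6], Einmahl and Mason [7] and Arcones [2] have extended the first order law to very general local empirical processes. The effect we seek is too fine for those laws, and appears in the division of functions into upper and lower classes. We say that $Z_n$ *obeys the test with weights* $w_n$ if, for each sign and every positive nondecreasing function $\psi$,

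$$P(\pm Z_n>\psi(n)\text{ i.o.})=0\text{ or }1\quad\text{according as}\quad\sum_n\frac{w_n}{n}\,\psi(n)e^{-\psi^2(n)/2}<\infty\text{ or }=\infty.\tag{1}$$

The case $w_n=1$ is Kolmogorov's test; see Erdős [8] and Feller [9]. Such a test determines

$$\kappa=\limsup_{n\to\infty}\,(Z_n^2-2L_2n)/L_3n,\tag{2}$$

which equals 3 in Kolmogorov's case.

Our smoothing parameter will be $m=m(n)=[\mu(n)]$, where $\mu$ is positive and differentiable and

$$0<\liminf_{t\to\infty}t\mu'(t)/\mu(t)\le\limsup_{t\to\infty}t\mu'(t)/\mu(t)<\infty.\tag{3}$$

This covers $m=[an^b]$ with $a,b>0$. Consider the histogram on $\mathbb R^d$ with cells of side $1/m$. Suppose that $m^d(L_2n)^3=O(n)$, and that $f$ is bounded away from zero and infinity near $x$. We find the weights in (1) for every such $x$, with the following consequences.

- On the line, $\kappa=3$ if $x$ is rational and $\kappa=5$ if $x$ is irrational. The weights can be read from the continued fraction of $x$.
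- Let $r+1$ be the dimension over $\mathbb Q$ of the span of $1,x_1,\ldots,x_d$. Then $\kappa=3+2r$ under a weak Diophantine condition, which all algebraic points and almost all points satisfy. Thus $\kappa$ is 3, 5 and 7 at $(1/2,1/3)$, $(\sqrt2,\sqrt8)$ and $(\sqrt2,\sqrt3)$ respectively.
- Without that condition the possible values of $\kappa$ are exactly $\{3\}\cup[5,2d+3]$.

The exponent 3 in the growth condition cannot be lowered.

Tests for Gaussian processes on irregular parameter sets go back at least to Qualls [14]; see also Albin [1]. The results closest in form to ours are Mountford's test [13] for quasi-everywhere upper functions of Brownian motion, which corresponds to $w_n=L_2n$, and the work of Khoshnevisan, Levin and Méndez-Hernández [12] on dynamical random walks. The latter has entropy weights, and the coefficient $3+2\dim E$, where $\dim E$ is the packing dimension of a set of times. In those problems a supremum over a second parameter is part of the question. Here there is a single sequence, and the rotation $m\mapsto\{mx\}$ supplies the second parameter. Berkes, Hörmann and Weber [3] found a different sensitivity of the classical test, to the distribution of the weights in a weighted sum. We know of no earlier test for the histogram.

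Section 2 contains a test for triangular arrays. Its proof combines Cramér's change of measure [5] with chaining and second moment arguments of the kind used by Chung, Erdős and Sirao [4], and needs no strong approximation. In Section 3 we show, for comparison, that under suitable conditions Hall's estimators obey Kolmogorov's test whatever the arithmetic of $x$. Sections 4 to 6 treat histograms.

Positive constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Statements involving iterated logarithms refer to large values of the argument.

## 2. An Integral Test for Triangular Arrays

Let $X_1,X_2,\ldots$ be independent and identically distributed in any measurable space. Let $K_n$ be bounded measurable functions with $\sigma_n^2=\operatorname{var}K_n(X_1)>0$, and define

$$Z_n=(n\sigma_n^2)^{-1/2}\sum_{i=1}^n[K_n(X_i)-EK_n(X_i)],\qquad\beta_n=(n\sigma_n^2)^{-1/2}\sup_y|K_n(y)-EK_n(X_1)|.$$

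Distances between random variables are measured in the $L^2$ norm $\|\cdot\|$. For a finite set $T$ of variables, $N(T,\varepsilon)$ is the largest number of its members whose mutual distances are at least $\varepsilon$. Call $T$ *$(A,\gamma)$-regular* if $N(U,\varepsilon)\le A(\rho/\varepsilon)^\gamma$ whenever $0<\varepsilon\le\rho$ and $U\subseteq T$ has diameter at most $\rho$. In that case

$$N(T,\varepsilon)\le A(2\rho/\varepsilon)^\gamma N(T,\rho),\qquad0<\varepsilon\le\rho.\tag{4}$$

Set $T_k=\{Z_n:e^k\le n<e^{k+1}\}$ and $N_k=N(T_k,(\log k)^{-1/2})$.

**Theorem 1.** *Suppose that*

$$\beta_n^2(\log n)^2L_2n=O(1),\tag{5}$$

*and that for some $A$ and $\gamma$ the sets $T_k$ are $(A,\gamma)$-regular for all large $k$. Then* (1) *holds with $w_n=N_k/\log k$, where $k=[\log n]$.*

Condition (5) is implied by the variation condition (2) of [10]. No continuity of the covariances is assumed. To check regularity we shall use the identity

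$$\|Z_n-Z_{n'}\|^2=2(1-s)+s\,\frac{\operatorname{var}[K_n(X_1)-K_{n'}(X_1)]-(\sigma_n-\sigma_{n'})^2}{\sigma_n\sigma_{n'}},\tag{6}$$

where $n\le n'$ and $s=(n/n')^{1/2}$. The last term is nonnegative, so $EZ_nZ_{n'}\le s$. It follows that in Theorem 1,

$$c\log k\le N_k\le C(\log k)^{\gamma/2}.\tag{7}$$

*Proof of Theorem 1.* Three lemmas are needed. A finite sum $S=\sum g_i(X_i)$ will be called a *$\beta$-sum* if $Eg_i(X_i)=0$, $|g_i|\le\beta$ and $ES^2=1$. Put $G(u)=u^{-1}e^{-u^2/2}$.

**Lemma 1.** *Let $S$ be a $\beta$-sum, with $\beta u^3\le A$ and $u\ge u_0$. The following hold, where $u_0$ and all constants depend only on $A$.*

(i) $P(S>u)\asymp G(u)$.

(ii) *If $S'$ is another $\beta$-sum and $\rho=\|S-S'\|$, then*

$$E[e^{t(S-S')};S>u]\le CG(u)\exp(\tfrac12tu\rho^2+Ct^2\rho^2),\qquad|t|\le1/\beta,\tag{8}$$

$$P(S>u,\,S'>u)\le CG(u)\exp(-cu^2\rho^2).\tag{9}$$

(iii) *Let $S'$ be a $\beta'$-sum, with $\beta'u'^3\le A$ and $u'\ge u_0$. If the terms of $S'$ whose $X_i$ do not occur in $S$ have total variance at least $\frac12$, then*

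$$P(S>u,\,S'>u')\le CG(u)G(u')\exp(uu'ESS').$$

*Proof.* Take $u_0$ so large that $\beta u\le1$ and $\beta'u'\le1$. Let $H=\sum h_i(X_i)$ be a finite sum with centred terms and $|h_i|\le3$. Taylor's theorem gives

$$\log Ee^H=\tfrac12EH^2+O\Big(\sum E|h_i(X_i)|^3\Big).\tag{10}$$

Let $P_H$ have density $e^H/Ee^H$, and let $E_H$ be the corresponding expectation. Under $P_H$ the $X_i$ are still independent, and each has density between $e^{-6}$ and $e^6$ with respect to its original law. Hence the variance of $S$ under $P_H$ is bounded away from zero and infinity. By the Berry–Esseen theorem its distribution function is within $C\beta$ of the normal one with the same mean and variance. Every interval of length $1/u$ therefore has probability at most $C/u$, and

$$E_H[e^{-u(S-a)};S>a]\le C/u\qquad\text{for all real }a.\tag{11}$$

The same is true of any subsum of $S$ with variance at least $\frac12$.

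Next, $e^{ug_i}/Ee^{ug_i}=1+ug_i+R_i$, where $\|R_i\|\le Cu^2\beta\|g_i\|$. So for any finite sum $\Delta=\sum d_i(X_i)$ with bounded centred terms, the Cauchy–Schwarz inequality yields

$$E_{uS}\Delta=uES\Delta+O(\|\Delta\|/u).\tag{12}$$

For (i), write

$$P(S>u)=e^{-u^2}Ee^{uS}\,E_{uS}[e^{-u(S-u)};S>u].$$

By (10), $Ee^{uS}\asymp e^{u^2/2}$, and (11) gives the upper bound. By (12), $E_{uS}S=u+O(1/u)$. The normal approximation then gives $P_{uS}(u<S\le u+1/u)\ge c/u-C\beta$. Since $\beta\le Au^{-3}$, the lower bound follows.

For (ii), take $\Delta=S-S'$, so that $ES\Delta=\rho^2/2$ and $|td_i|\le2$. Using $e^y\le1+y+Cy^2$ for $|y|\le2$, and then (12), we obtain

$$\log E_{uS}e^{t\Delta}\le tE_{uS}\Delta+Ct^2\rho^2\le\tfrac12tu\rho^2+C(1+t^2\rho^2).$$

With $H=uS+t\Delta$, the left side of (8) equals

$$e^{-u^2}Ee^{uS}\,E_{uS}e^{t\Delta}\,E_H[e^{-u(S-u)};S>u],$$

and so (8) follows from (11). Choosing $t=-cu$ with $c$ small, we bound $P(S'\ge S>u)$ by the right side of (9). Interchanging $S$ and $S'$ completes the proof of (9).

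For (iii), take $H=uS+u'S'$. The error in (10) is bounded, so the probability in question is at most

$$C\exp\{-\tfrac12(u^2+u'^2)+uu'ESS'\}\,E_H[e^{-u(S-u)-u'(S'-u')};S>u,\,S'>u'].$$

Condition on the $X_i$ occurring in $S$ and apply (11) to the remaining terms of $S'$. Then apply (11) to $S$. This bounds the last expectation by $C/uu'$. ∎

**Lemma 2.** *Let $T$ be an $(A,\gamma)$-regular set of $\beta$-sums, and suppose $\beta u(u^2+\log|T|)\le A$. Then for $u\ge u_1$,*

$$P\big(\max_{S\in T}S>u\big)\le CN(T,1/u)G(u),$$

*where $u_1$ and $C$ depend only on $A$ and $\gamma$.*

*Proof.* Put $\rho_j=2^{-j}/u$, and let $J\ge0$ be the last $j$ with $\rho_j\ge\beta$. For $0\le j\le J$ let $U_j$ be a $\rho_j$-separated subset of $T$ of largest size, and let $U_{J+1}=T$. To each $S\in U_{j+1}$ attach $\pi_jS\in U_j$ with $\|S-\pi_jS\|\le\rho_j$. Define

$$\delta_j=\rho_j\{j+\log(|U_{j+1}|/|U_0|)\},\qquad v=u-\sum_{j=0}^J\delta_j.$$

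By (4) and the bound $\rho_J<2\beta$, we have $\sum\delta_j\le C/u+2\beta\log|T|\le C'/u$. Thus $G(v)\le CG(u)$.

Suppose that a member of $T$ exceeds $u$, and follow its chain down to $U_0$. Either a member of $U_0$ exceeds $v$, or there are $j$ and $S\in U_{j+1}$ with $S>v$ and $S-\pi_jS>\delta_j$. By (8) with $t=1/\rho_j$, the latter event has probability at most $CG(v)e^{-j}|U_0|/|U_{j+1}|$ for given $j$ and $S$. Sum these bounds, and apply Lemma 1(i) to the members of $U_0$. ∎

**Lemma 3.** *If $c\le w_n\le(L_2n)^C$, then it suffices to prove* (1) *for functions satisfying*

$$\tfrac32L_2t\le\psi^2(t)\le3L_2t.\tag{13}$$

*Proof.* Let $\psi_-$ and $\psi_+$ be the extreme functions in (13), and put $\tilde\psi=\min(\max(\psi,\psi_-),\psi_+)$. The series for $\psi_+$ converges, so $|Z_n|\le\psi_+(n)$ eventually, almost surely.

If $\psi(n)\ge\psi_-(n)$ for all large $n$, then $\psi(n)$ and $\tilde\psi(n)$ eventually differ only where $\psi(n)>\psi_+(n)$. These indices affect neither the convergence of the series nor the probability in (1).

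Otherwise $\psi(M)<\psi_-(M)$ for infinitely many integers $M$. For such $M$ the partial sums of both series up to $M$ are at least $c(\log M)^{1/4}$, so both diverge. Then $\pm Z_n>\tilde\psi(n)\ge\min(\psi(n),\psi_+(n))$ infinitely often, and hence $\pm Z_n>\psi(n)$ infinitely often. ∎

We can now prove the theorem. By symmetry we consider only the plus sign, and by (7) we may assume (13). Put $u_k=\psi(e^k)$ and $v_k=u_{k+1}$. The series in (1) lies between constant multiples of

$$\sum N_kG(v_k)\qquad\text{and}\qquad\sum N_kG(u_k).$$

These two converge or diverge together. Indeed $G(u_k)\le k^{-3/4}$, so that $\sum(\log k)^{\gamma/2}[G(u_k)-G(u_{k+1})]<\infty$ by partial summation.

Since $\log|T_k|\le k+1$, condition (5) allows us to apply Lemma 2. With (4) it gives

$$P\big(\max_{S\in T_k}S>u_k\big)\le CN_kG(u_k).\tag{14}$$

The Borel–Cantelli lemma now settles the convergent case.

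In the divergent case, restrict $k$ to a residue class modulo 4 on which $\sum N_kG(v_k)=\infty$. Choose $N_k$ members of $T_k$ with mutual distances at least $(\log k)^{-1/2}$, and let $Y_k$ be the number of them which exceed $v_k$. Lemma 1(i) gives $EY_k\asymp N_kG(v_k)$. At most $A(2j)^\gamma$ of the chosen variables lie within distance $j(\log k)^{-1/2}$ of any one of them. Therefore (9) gives $EY_k^2\le CEY_k$.

If $l\ge k+4$, the correlation of a member of $T_k$ with a member of $T_l$ is at most $e^{-(l-k-1)/2}<\frac14$. By Lemma 1(iii),

$$EY_kY_l\le C\,EY_k\,EY_l\exp\{e^{-(l-k-1)/2}v_l^2\}.$$

The exponential is bounded when $l-k\ge\log l$. For given $k$ there are $O(\log k)$ other values of $l$, and for each of these

$$EY_l\exp(v_l^2/4)\le C(\log l)^{\gamma/2}l^{-3/8}.$$

Consequently $E(\sum_{k\le M}Y_k)^2\le C(\sum_{k\le M}EY_k)^2$ for large $M$. By the Paley–Zygmund inequality, $\sum Y_k=\infty$ with positive probability. So the event $\{Z_n>\psi(n)\text{ i.o.}\}$ has positive probability. It is invariant under finite permutations of the $X_i$, and by the Hewitt–Savage law its probability is one. ∎

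Note that the full strength of (5) was used only to obtain (14). The rest of the proof requires no more than $\beta_n^2(L_2n)^3=O(1)$.

## 3. Kernel and Orthogonal Series Estimators

We first consider the estimators of [10]. For the kernel estimator,

$$K_n(y)=\mu(n)K(\mu(n)(x-y)),$$

where we assume that $K$ is integrable, $\int K=1$ and $\int(1+|z|)\,|dK(z)|<\infty$. The series estimators are the Fourier sum of degree $m$ on $(-\pi,\pi)$, its Fejér mean, the cosine sum on $(0,\pi)$ and the Legendre sum on $(-1,1)$. For these, $f$ vanishes outside the interval concerned, $x$ is an interior point, and

$$K_n(y)=\sum_jc_{jm}\phi_j(x)\phi_j(y).$$

Here $\{\phi_j\}$ is the orthonormal system, and $c_{jm}=0$ if $\deg\phi_j>m$. The other coefficients equal 1, or $1-(\deg\phi_j)/(m+1)$ for the Fejér mean.

**Theorem 2.** *Let $f$ be bounded, and bounded away from zero near $x$. If* (3) *holds and $m(\log n)^2L_2n=O(n)$, then each of these estimators obeys* (1) *with $w_n=1$. In particular $\kappa=3$ almost surely.*

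The growth condition is weaker than those of [10], while (3), the boundedness of $f$ and the moment condition on $K$ are additional restrictions.

*Proof.* For the kernel estimator, read $m$ as $\mu(n)$. We claim that, for $n$ and $n'$ in the same block $[e^k,e^{k+1})$ and $m'=m(n')$,

$$\sup|K_n|\le Cm,\qquad\sigma_n^2\asymp m,\qquad\int(K_n-K_{n'})^2\,dy\le C|m-m'|.\tag{15}$$

For kernels this follows from a change of variable and the inequality

$$\int|K(z)-K(tz)|\,dz\le|1-1/t|\int|z|\,|dK(z)|,\qquad t>0.$$

For series, the $\phi_j$ are uniformly bounded on a neighbourhood $U$ of $x$, and $\int K_n^2\,dy\asymp m$. In the Legendre case both facts follow from Laplace's formula [15, Theorem 8.21.2]. Outside $U$ the trigonometric kernels are bounded, and by the Christoffel–Darboux formula the Legendre kernel is at most $C(|\phi_m(y)|+|\phi_{m+1}(y)|)\le Cm^{1/2}$ in absolute value. Hence $\sup|K_n|\le Cm$, the integral of $K_n^2$ outside $U$ is bounded, and $EK_n^2(X_1)\asymp m$. The coefficients of $f$ are square summable, so $EK_n(X_1)=o(m^{1/2})$. The last part of (15) follows from orthonormality.

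Now (5) holds, and by (6) and (15),

$$c|\log(n/n')|\le\|Z_n-Z_{n'}\|^2\le C\{|\log(n/n')|+|m-m'|/m\}.$$

On a subset of $T_k$ of diameter at most $\rho$, $\log n$ ranges over an interval of length at most $C\rho^2$. Cut this into $O(\rho^2/\varepsilon^2)$ pieces of length $c\varepsilon^2$. On each piece $\mu(n)$ varies by $O(\varepsilon^2m)$, so the piece splits into boundedly many parts on which $|m-m'|\le c\varepsilon^2m$. If $c$ is small, each part has diameter less than $\varepsilon$. Thus the $T_k$ are regular with $\gamma=2$, and $N_k\asymp\log k$ by (7). Theorem 1 applies. ∎

## 4. Histogram Estimators

Let the $X_i$ take values in $\mathbb R^d$. Divide $\mathbb R^d$ into the cubes $\prod_i[j_i/m,(j_i+1)/m)$, $j\in\mathbb Z^d$, and let $B_n$ be the one containing $x$. The histogram is

$$\hat f_n(x)=m^dn^{-1}\,\#\{i\le n:X_i\in B_n\}.$$

For the rest of the paper we assume that $f$ is bounded away from zero and infinity near $x$, that $m=[\mu(n)]$ with $\mu$ satisfying (3), and that

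$$m^d(L_2n)^3=O(n).\tag{16}$$

We use the maximum norm $|\cdot|$ on vectors. Let $\nu(\varepsilon,M)$ be the least number of cubes of side $\varepsilon$ needed to cover the points $jx$, $0\le j\le M$, in the torus $\mathbb R^d/\mathbb Z^d$. It is nonincreasing in $\varepsilon$ and nondecreasing in $M$. Multiplying either argument by a constant changes it by a bounded factor, and $1\le\nu\le C\varepsilon^{-d}$ for $\varepsilon\le1$.

**Theorem 3.** *Under these assumptions the histogram obeys* (1) *with*

$$w_n=\nu(1/L_2n,\,m(n)).$$

*It also obeys* (1) *with the weights $w_n'=\nu(1/L_2n,\,m(n)/L_2n)$, and hence with any weights between $cw_n'$ and $Cw_n$.*

Under (13), replacing $\psi$ by $\psi\pm C/\psi$ does not alter the test. So if $f$ is Lipschitz near $x$ and $nL_2n=O(m^{d+2})$, we may centre the estimator at $f(x)$ instead of at its mean.

The exponent in (16) is best possible. Take $\mu^d(n)=n/(L_2n)^a$ with $1<a<3$, and $n_k=k^k$. Put $\lambda=n_kP(X_1\in B_{n_k})\asymp(\log k)^a$ and $u^2=2L_2n_k+\tau L_3n_k$, where $\tau$ is arbitrary. The counts $\#\{n_{k-1}<i\le n_k:X_i\in B_{n_k}\}$ are independent binomial variables with means $\lambda(1+O(1/k))$. By Stirling's formula, the $k$th count equals $[\lambda+u\lambda^{1/2}]+1$ with probability

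$$\exp\{-\tfrac12u^2+(\tfrac16+o(1))u^3\lambda^{-1/2}+O(\log\lambda)\}.$$

This exceeds $1/k$ for large $k$, since $\frac12u^2=\log k+O(L_2k)$ and $u^3\lambda^{-1/2}\asymp(\log k)^{(3-a)/2}$. Hence $Z_{n_k}>u$ infinitely often, and $\kappa=\infty$ almost surely.

*Proof of Theorem 3.* We compute the distances within a block, establish (14), and then evaluate $N_k$.

Fix a large $k$, and put $m_k=[\mu(e^k)]$ and $\lambda=e^k/m_k^d$. By (16), $\lambda\ge c(\log k)^3$. Consider all integers $n\in[e^{k-1},e^{k+2}]$ and all boxes

$$B=\prod_{i=1}^d[x_i-a_i/m_k,\;x_i+b_i/m_k),\qquad0\le a_i,b_i\le2,\quad a_i+b_i\ge c_0.$$

By (3) we may choose the constant $c_0>0$ so that the cells $B_n$, $e^k\le n<e^{k+1}$, satisfy $a_i+b_i\ge2c_0$. Put $\theta=(ne^{-k},a,b)\in\mathbb R^{2d+1}$, and let $S(\theta)$ be the count $\#\{i\le n:X_i\in B\}$, standardized to have mean zero and variance one. It is a $C\lambda^{-1/2}$-sum.

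Let two such boxes have probabilities $p,p'$, let their indicators have variances $\sigma^2,\sigma'^2$, and let their symmetric difference have probability $\eta$. The first four quantities are all of order $m_k^{-d}$, and

$$\eta\asymp m_k^{-d}(|a-a'|+|b-b'|).$$

The numerator in (6) is $\eta-(p-p')^2-(\sigma-\sigma')^2$. Here $(p-p')^2=o(\eta)$, and

$$(\sigma-\sigma')^2=|\sigma^2-\sigma'^2|\,\frac{|\sigma-\sigma'|}{\sigma+\sigma'}\le(1-c)\eta.$$

The numerator is therefore of exact order $\eta$, and

$$\|S(\theta)-S(\theta')\|^2\asymp|\theta-\theta'|.\tag{17}$$

In particular every finite set of the variables $S(\theta)$ is $(A,4d+2)$-regular, with $A$ independent of $k$.

Next we prove (14). For $Z_n=S(\theta)\in T_k$, obtain $\theta^+$ by rounding each coordinate of $\theta$ up to a multiple of $1/\lambda$. For the first coordinate this means rounding $n$ up to a multiple of $m_k^d$. The count does not decrease, and its mean and variance change by $O(1)$. Since $\lambda^{-1/2}=O(u_k^{-3})$,

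$$Z_n>u_k\quad\text{implies}\quad S(\theta^+)>u_k-1/u_k.$$

The set $T^+$ of rounded variables has $O(\lambda^{2d+1})$ members. Also $\lambda^{-1/2}u_k(u_k^2+\log\lambda)$ is bounded, so Lemma 2 applies to $T^+$. By (17), each member of $T^+$ is within $o(1/u_k)$ of a member of $T_k$, whence $N(T^+,1/u_k)\le CN_k$. This proves (14). For $-Z_n$ we round down instead.

Condition (16) gives $\beta_n^2(L_2n)^3=O(1)$. By the remark at the end of Section 2, the test holds with weights $N_k/\log k$.

To evaluate these weights, observe that the cell $B_n$ has $a_i+b_i=m_k/m$ and $a_i/(a_i+b_i)=\{mx_i\}$. Within a block, (17) thus becomes

$$\|Z_n-Z_{n'}\|^2\asymp|\log(n/n')|+|m-m'|/m+|\{mx\}-\{m'x\}|.$$

Put $\varepsilon=1/\log k$. The middle term is at most $C|\log(n/n')|+o(\varepsilon)$. Hence $N_k$ has the same order as the number of cubes of side $\varepsilon$ needed to cover the points $(\log n,\{m(n)x\})$, $e^k\le n<e^{k+1}$.

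Divide $[k,k+1)$ into $[1/\varepsilon]$ equal intervals. As $\log n$ crosses any one of them, $m(n)$ runs through a string of integers of length $\asymp\varepsilon m_k$. None is omitted, because $\mu'\to0$ by (3) and (16). On the torus the corresponding points $mx$ form a translate of an initial segment of the orbit of $x$. Passing from the torus to $[0,1)^d$ cuts a small cube into at most $2^d$ pieces. Therefore

$$N_k\asymp\varepsilon^{-1}\nu(\varepsilon,\varepsilon m_k),$$

which proves the test with weights $w_n'$.

It remains to pass from $w_n'$ to $w_n$, and by Lemma 3 we may assume (13). For $2^i\le k<2^{i+1}$, put $g(l)=\nu(1/i,m_l)$ and $s=[C\log i]$, with $C$ large. By (3),

$$c\,g(k-s)\le w_n'\le w_n\le Cg(k),\qquad e^k\le n<e^{k+1}.$$

The function $g$ is nondecreasing, with values in $[1,Ci^d]$. So in each residue class modulo $s$ there are only $O(\log i)$ values of $k$ for which $g(k)>2g(k-s)$. These blocks contribute $O(i^{d+1}2^{-3i/4}\log^2i)$ in all to either series, and this is summable over $i$. On every other block $w_n\asymp w_n'$. The two series converge together. ∎

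## 5. Univariate Histograms

Let $d=1$, and let $1=q_0\le q_1<q_2<\cdots$ be the denominators of the convergents of $x$. The sequence terminates if $x$ is rational. Write $q(m)$ for its largest member not exceeding $m$.

**Theorem 4.** *Under the assumptions of Section 4, the histogram obeys* (1) *with*

$$w_n=\min\{L_2n,\;q(m(n))\}.\tag{18}$$

*This has the following consequences.*

(i) *If $x$ is rational, the test holds with $w_n=1$.*

(ii) *If $x$ is irrational, the test holds with $w_n=L_2n$ if and only if $L_2q_{k+1}=O(q_k)$.*

(iii) *Almost surely $\kappa=3$ if $x$ is rational, and $\kappa=5$ if $x$ is irrational. More precisely, with this value of $\kappa$, any integer $l\ge4$, and*

$$\psi^2(n)=2L_2n+\kappa L_3n+2\sum_{j=4}^{l-1}L_jn+\tau L_ln,$$

*the probability in* (1) *is zero when $\tau>2$ and one when $\tau\le2$.*

Thus the irrationals do not all obey the same test, although no function on the iterated logarithm scale in (iii) distinguishes between them.

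*Proof.* Let $p/q$ be the last convergent with $q=q(m)$, so that $|x-p/q|<1/qm$. For $j\le\varepsilon m$, the point $jx$ is within $\varepsilon$ of a multiple of $1/q$. On the other hand, the points $jx$ with $0\le j<q$ are within $1/q$ of distinct multiples of $1/q$ on the circle, so an arc of length $\varepsilon$ contains at most $q\varepsilon+3$ of them. For $\varepsilon\le1$ these two observations give

$$\tfrac12\nu(\varepsilon,\varepsilon m)\le\min(q,1/\varepsilon)\le4\nu(\varepsilon,m).\tag{19}$$

Theorem 3 now yields (18), and (i) is immediate.

By (3), $L_2m(n)=L_2n+O(1)$. If $L_2q_{k+1}=O(q_k)$, then $q(m(n))\ge cL_2n$, which proves one half of (ii). If not, we can select indices $k(j)$ with the following properties. Let $n_j$ be the last $n$ with $m(n)<q_{k(j)+1}$, and let $v_j=L_2n_j$. Then $q_{k(j)}\le v_j/j^2$ and $n_j\ge n_{j-1}^2$. Set

$$\psi^2=2v_j+3\log v_j\qquad\text{on }(n_{j-1},n_j].$$

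This interval contributes at least $c$ to the series with weights $L_2n$. To the series with weights (18) it contributes at most $Cq_{k(j)}/v_j\le Cj^{-2}$. The weights $L_2n$ therefore give the wrong answer for this $\psi$.

The rational case of (iii) follows from (i). Let $x$ be irrational. If $\tau>2$, the series converges because $w_n\le L_2n$. For divergence it suffices to take $\tau=2$. When $q_k^C\le n\le\exp(e^{q_k})$, with $C$ large, we have $m(n)\ge q_k\ge L_2n$, and so $w_n=L_2n$. On this range the terms of the series are of order $(nL_1n\,L_2n\cdots L_{l-1}n)^{-1}$. Their sum is of order

$$L_{l-2}\,q_k-L_l(q_k^C),$$

which tends to infinity with $k$. ∎

## 6. Multivariate Histograms

Define the *rank* of $x\in\mathbb R^d$ by $r=\dim_{\mathbb Q}\operatorname{span}(1,x_1,\ldots,x_d)-1$. Write $\langle t\rangle$ for the distance from $t$ to the nearest integer, and put

$$W(v)=\nu(1/v,\exp(e^v)),\qquad\delta(x)=\limsup_{v\to\infty}\frac{\log W(v)}{\log v}.$$

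The function $W$ is nondecreasing. The number $\delta(x)$ depends on neither $f$ nor $\mu$.

**Theorem 5.** *Under the assumptions of Section 4, $\kappa=3+2\delta(x)$ almost surely. Moreover:*

(i) *If $r=0$ then $\delta(x)=0$. Otherwise $1\le\delta(x)\le r$.*

(ii) *Suppose that for some $C_0>0$,*

$$\langle a\cdot x\rangle\ge\exp(-e^{C_0|a|})\quad\text{whenever }a\in\mathbb Z^d\text{ and }a\cdot x\notin\mathbb Z.\tag{20}$$

*Then $\delta(x)=r$, and* (1) *holds with $w_n=(L_2n)^r$.*

(iii) *If $d\ge2$ and $1\le s\le d$, there is a dense set of points of rank $d$ with $\delta(x)=s$.*

*The set of possible values of $\kappa$ is therefore $\{3\}\cup[5,2d+3]$.*

Condition (20) holds at points with algebraic coordinates, by Liouville's inequality. It holds at almost every point, by the Borel–Cantelli lemma. The contrast between (i) and (iii) reflects Khintchine's discovery [11] that nontrivial singular systems exist in dimension two but not in dimension one. Our construction follows his idea of approaching $x$ along a succession of rational lines.

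*Proof.* Since $L_2m(n)=L_2n+O(1)$, the weights of Theorem 3 satisfy

$$W(L_2n-C)\le w_n\le W(L_2n+C).\tag{21}$$

For $\psi^2=2L_2n+\tau L_3n$, the series in (1) thus converges together with

$$\int^\infty W(v)\,v^{(1-\tau)/2}\,dv.$$

This is finite if $\tau>3+2\delta(x)$. The integral over $[v,2v]$ is at least $cW(v)v^{(3-\tau)/2}$, which is unbounded if $\tau<3+2\delta(x)$. The formula for $\kappa$ follows.

(i) Order the coordinates so that $1,x_1,\ldots,x_r$ are independent over $\mathbb Q$. For some integer $D\ge1$, each $Dx_i$ is an integer combination of these numbers. If the first $r$ coordinates of $jx$ are confined to arcs of length $1/v$, then each other coordinate is confined to $D$ arcs of length $O(1/v)$. Hence $W(v)\le Cv^r$.

If $r\ge1$, project onto the first coordinate. By (19), $W(q)\ge q/4$ for each convergent denominator $q$ of $x_1$, and so $\delta(x)\ge1$.

(ii) We may assume $r\ge1$. Put $x'=(x_1,\ldots,x_r)$, $M=[\exp(e^v)]$ and $H=[v/(2C_0+1)]$. The Fejér kernel

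$$F(y)=\sum_{a\in\mathbb Z^r,\ |a|<H}\ \prod_{i=1}^r(1-|a_i|/H)\,\cos(2\pi a\cdot y)$$

is nonnegative, and is at least $cH^r$ when $|y|\le1/(2H)$. Summing geometric series and using (20), we find that for large $v$ and all $y$,

$$M^{-1}\sum_{j=0}^{M-1}F(jx'-y)\le1+(2H)^rM^{-1}\exp(e^{v/2})\le2.$$

A cube of side $1/H$ therefore contains at most $CMH^{-r}$ of these $M$ points $jx'$. Thus $W(v)\ge cv^r$. Together with (i) and (21), this proves (ii).

(iii) We construct rational points $y_k$, beginning with an arbitrary $y_1$. Given $y_k$, let $D_k$ be a common denominator of its coordinates. Choose an integer $V_k\ge\max(e^{D_k},10V_{k-1})$, where $V_0=1$. Choose integers $Q_k\in[2,V_k]$ in such a way that

$$Q_k\to\infty,\qquad\log Q_k/\log V_k\to(s-1)/(d-1).$$

Put

$$z_k=(1,Q_k,\ldots,Q_k^{d-1}),\qquad P_k=V_kQ_k^{d-1}=V_k^{s+o(1)}.$$

Let $R_k$ be the least multiple of $D_kP_k$ exceeding $\exp(e^{V_k})$, and define

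$$y_{k+1}=y_k+z_k/R_k.$$

The $y_k$ converge to a point $x$, which is as close to $y_1$ as we please if $V_1$ is large. For large $k$ we have $|x-y_k|\le2V_k^d\exp(-e^{V_k})$, and consequently

$$|jx-jy_{k+1}|\le1/V_{k+1}\qquad\text{for }0\le j\le\exp(e^{V_{k+1}-1}).\tag{22}$$

The point $x$ has rank $d$. For suppose that $a\in\mathbb Z^d$ and $a\cdot x\in\mathbb Z$. The integers $D_k\,a\cdot(x-y_k)$ tend to zero, so they eventually vanish. Then $a\cdot z_k=0$ for all large $k$. Since $Q_k\to\infty$, this forces $a=0$.

On the torus, the points $jy_{k+1}$ lie on $D_k$ translates of the closed curve $\{tz_k:0\le t\le1\}$, whose length in the maximum norm is $Q_k^{d-1}$. For $V_k-1\le v\le V_{k+1}-1$, it follows from (22) and the bound $D_k\le\log V_k$ that

$$W(v)\le CD_kQ_k^{d-1}v\le v^{s+o(1)}.$$

Hence $\delta(x)\le s$.

For the reverse inequality take $j=lR_k/P_k$, with $0\le l<P_k$. These $j$ are multiples of $D_k$, so $jy_{k+1}=lz_k/P_k$ on the torus. We claim that these $P_k$ points have mutual distances at least $1/V_k$. They form a group, so it suffices to consider the distance from zero when $0<l<P_k$.

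- If $V_k$ does not divide $l$, the last coordinate $l/V_k$ is at least $1/V_k$ from the integers.
- Otherwise $l=V_kQ_k^il'$, where $0\le i\le d-2$ and $Q_k$ does not divide $l'$. One coordinate then equals $l'/Q_k$, which is at least $1/Q_k\ge1/V_k$ from the integers.

For large $k$ all these $j$ are less than $\exp(e^{2V_k})$. By (22), the corresponding points $jx$ have mutual distances at least $1/V_k-2/V_{k+1}>1/(2V_k)$. Therefore $W(2V_k)\ge P_k$, and $\delta(x)\ge s$. ∎
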